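\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[centering,textwidth=15cm,textheight=22cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Mcut}{\textup{\textsc{MultC}}}
\newcommand{\PMcut}{\Mcut^\square}
\newcommand{\mypar}[1]{\paragraph{#1.}}

\title{On the Tree Facets of the Multicut Dominant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multicut of a graph is an edge set whose removal separates each of a given list of terminal pairs. The multicut polytope is the convex hull of the incidence vectors of multicuts, and its dominant arises by adding the non-negative orthant. Chimani, Juhnke-Kubitzke, and Nover proved that for all $n>k\geq 2$ their $(n,k)$-tree inequality defines a facet of both polyhedra. Their proof uses two inductions and a node splitting theorem.

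We give a short, self-contained proof without induction. It rests on one exchange: a root edge in a tight multicut can be traded for $n-k$ leaf edges. Similar exchanges yield their facets on stars and cycles.
\end{abstract}

\section{Introduction}

Separating prescribed pairs of nodes by deleting edges of least total weight is a classical task in combinatorial optimization. For one pair, it can be done in polynomial time~\cite{FF56}, and the associated dominant is completely understood~\cite{SW10}. For arbitrarily many pairs, it is NP-hard even on stars~\cite{GVY97}. One therefore expects the multicut dominant of a tree to have many kinds of facets.

Chimani, Juhnke-Kubitzke, and Nover~\cite{CJN21} studied this polyhedron and found facets supported on stars, trees, and cycles; see also Nover's thesis~\cite{Nov}. The most involved of these results is \cite[Theorem~6.1]{CJN21}, on the \emph{$(n,k)$-tree inequalities}. Its proof constructs $n^2$ affinely independent tight multicuts in three stages. The case $(3,2)$ is derived from a facet on $K_{1,3}$ by repeated use of a node splitting theorem. A first induction extends it to all pairs $(n,2)$, and a second one passes from $(n,k)$ to $(n+1,k+1)$. Both induction steps need new families of multicuts and auxiliary hyperplanes to certify independence. We know of no other proof in the literature.

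\mypar{Our Contribution}
We prove the same theorem, for all $n>k\geq2$ and for both the polytope and its dominant, by comparing two tight multicuts. The comparison gives one linear relation, equation~\eqref{eq:exchange} below, which determines all coefficients up to scaling. There is no induction and no base case, no affinely independent family has to be listed, and nothing beyond elementary linear algebra is assumed.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:basic} proves the standard facet criterion in the form we need. The proof of the theorem is in Section~\ref{sec:tree}. Section~\ref{sec:other}, on which that proof does not depend, treats the star and cycle facets of~\cite{CJN21} in the same way.

\mypar{Related Polytopes}
Besides~\cite{CJN21}, the closest work is Padberg's~\cite{Pad89} on the \emph{Boolean quadric polytope}, the convex hull of all $0/1$-vectors $(y,z)$ with $z_{ij}=y_iy_j$ for $1\leq i<j\leq n$. He showed that the \emph{clique inequalities}
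\begin{equation}\label{eq:clique}
	m\sum_{i}y_i-\sum_{i<j}z_{ij}\leq\binom{m+1}{2},\qquad 1\leq m\leq n-2,
\end{equation}
define facets of it. As explained at the end of Section~\ref{sec:tree}, a change of variables turns the tree inequalities into~\eqref{eq:clique}. This observation guided our proof, although Padberg's theorem is not used in it. Lange and Andres~\cite[Section~4.4]{LA17} noted a similar link for a different object, the lifted multicut polytope of a star.

The techniques we use are classical. Deriving validity from a product of two consecutive integers is the usual argument for~\eqref{eq:clique} and its generalizations, cf.~\cite{BH93}. Determining coefficients by comparing tight points is the textbook indirect method~\cite{NW88}. Our contribution is to apply them directly to the tree inequalities.

\section{Preliminaries}\label{sec:prelim}

All graphs are finite, simple, and undirected. We write $[n]=\{1,\dots,n\}$. For a graph $G=(V,E)$ and $F\subseteq E$, let $x^F\in\{0,1\}^E$ be the incidence vector of $F$. For $c\in\R^E$ we abbreviate $c(F)=\sum_{e\in F}c_e=c^\T x^F$.

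\mypar{The Multicut Dominant}
We follow the terminology of~\cite{CJN21}. Let $S\subseteq\binom V2$ be a set of \emph{terminal pairs}. A set $\delta\subseteq E$ is a \emph{multicut} if it meets every $s$-$t$-path for every $\{s,t\}\in S$. The \emph{multicut polytope} and the \emph{multicut dominant} are
\[
	\PMcut(G,S)=\mathrm{conv}\{x^\delta:\delta\text{ is a multicut}\},\qquad
	\Mcut(G,S)=\PMcut(G,S)+\R^E_{\geq0}.
\]
An inequality $a^\T x\geq b$ defines a \emph{shared facet} if it is facet-defining for both of them. A multicut $\delta$ is \emph{tight} for this inequality if $a(\delta)=b$.

\section{Basic Properties}\label{sec:basic}

The following form of the indirect method handles both polyhedra at once. In all instances considered below, no terminal pair is an edge.

\begin{lem}\label{lem:criterion}
	Let $G=(V,E)$ be a graph in which no terminal pair is an edge, let $a\in\R^E_{\geq0}$, and let $b>0$. Then $a^\T x\geq b$ defines a shared facet of $\Mcut(G,S)$ provided that
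	\begin{enumerate}[(i)]
		\item $a(\delta)\geq b$ for every multicut $\delta$, and
		\item the only $c\in\R^E$ with $c(\delta)=0$ for all tight multicuts $\delta$ is $c=0$.
	\end{enumerate}
\end{lem}
\begin{proof}
	The sets $E$ and $E\setminus\{e\}$, $e\in E$, are multicuts, so both polyhedra have dimension $|E|$. By (i) and $a\geq0$, the inequality is valid for both, and $a\neq0$ as $b>0$. By (ii), the incidence vectors of tight multicuts span $\R^E$. Thus the hyperplane $a^\T x=b$ contains $|E|$ linearly independent points of both polyhedra.
\end{proof}

\section{Tree Inequalities}\label{sec:tree}

Let $T_n$ be the following tree. Its root $r$ is joined to nodes $v_1,\dots,v_n$ by the \emph{root edges} $e_i=rv_i$. For all $1\leq i<j\leq n$, a leaf $s_{i,j}$ is attached to $v_i$ and a leaf $t_{i,j}$ is attached to $v_j$. We denote the set of these two \emph{leaf edges} by $B_{ij}=B_{ji}$. Let $L_1^n$ be the set of all root edges, $L_2^n$ the set of all leaf edges, and $S_n=\{\{s_{i,j},t_{i,j}\}:1\leq i<j\leq n\}$.

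\begin{thm}[{\cite[Theorem~6.1]{CJN21}}]\label{thm:tree}
	Let $n>k\geq2$ be integers. Then the \emph{$(n,k)$-tree inequality}
	\begin{equation}\label{eq:tree}
		(n-k)\sum_{e\in L_1^n}x_e+\sum_{e\in L_2^n}x_e\geq k(n-k)+\binom{n-k}{2}
	\end{equation}
	defines a shared facet of $\Mcut(T_n,S_n)$.
\end{thm}

We write \eqref{eq:tree} as $a^\T x\geq b$ and set $m=n-k$, so that $1\leq m\leq n-2$ and $b=m(n-m)+\binom m2>0$.

The $s_{i,j}$-$t_{i,j}$-path consists of $e_i$, $e_j$, and $B_{ij}$. Hence $\delta$ is a multicut if and only if it meets $B_{ij}$ whenever $e_i,e_j\notin\delta$. In particular, for $U\subseteq[n]$ we obtain a multicut by taking all $e_i$ with $i\notin U$ and one edge, chosen freely, from each $B_{ij}$ with $\{i,j\}\in\binom U2$. We say that such a multicut has \emph{type~$U$}.

\begin{lem}\label{lem:valid}
	Every multicut $\delta$ satisfies $a(\delta)\geq b$. Every multicut of type $U$ with $|U|\in\{m,m+1\}$ is tight.
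\end{lem}
\begin{proof}
	If $\delta$ omits exactly $u$ root edges, it contains at least $\binom u2$ leaf edges. As $u-m$ is an integer,
	\[
		a(\delta)\geq m(n-u)+\binom u2=b+\frac{(u-m)(u-m-1)}{2}\geq b.
	\]
	For a multicut of type $U$ with $|U|\in\{m,m+1\}$, equality holds throughout.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
	Let $c(\delta)=0$ for all tight multicuts $\delta$. By Lemmas~\ref{lem:criterion} and~\ref{lem:valid}, it suffices to show that $c=0$.

	Fix $j\in[n]$. Choose any $U\subseteq[n]\setminus\{j\}$ with $|U|=m$ and any edges $g_i\in B_{ij}$ for $i\in U$. A multicut of type $U$ contains $e_j$, and replacing $e_j$ by the edges $g_i$ gives a multicut of type $U\cup\{j\}$. Both are tight, so
	\begin{equation}\label{eq:exchange}
		c_{e_j}=\sum_{i\in U}c_{g_i}.
	\end{equation}

	Let $g\in B_{pj}$ and $g'\in B_{qj}$ with $p,q,j$ distinct. Since $m\leq n-2$, we can choose $U$ to contain $p$ but not $q$. Take $g_p=g$. Replacing $p$ by $q$ and $g$ by $g'$ in \eqref{eq:exchange} shows that $c_g=c_{g'}$. The two edges of $B_{pj}$ can both be compared with the same $g'$, as $n\geq3$. Thus $c$ takes a single value $\lambda_j$ on $\bigcup_{i\neq j}B_{ij}$.

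	Since $B_{ij}=B_{ji}$, we have $\lambda_i=\lambda_j$ for all $i\neq j$. So $c$ equals one constant $\lambda$ on all leaf edges, and by \eqref{eq:exchange} it equals $m\lambda$ on all root edges. That is, $c=\lambda a$. Evaluating at a tight multicut gives $\lambda b=0$, and hence $c=0$.
\end{proof}

The range of $k$ cannot be enlarged for $n\geq3$. For $k=1$, inequality \eqref{eq:tree} is the sum of the $\binom n2$ path inequalities $x_{e_i}+x_{e_j}+x(B_{ij})\geq1$, and for $k=n$ it is a sum of inequalities $x_e\geq0$.

To see the connection with the Boolean quadric polytope, put $y_i=1-x_{e_i}$ and $z_{ij}=x(B_{ij})$. A multicut of type $U$ is then sent to the vertex whose $y$-part is the incidence vector of $U$, and \eqref{eq:tree} becomes \eqref{eq:clique}.

\section{Star and Cycle Inequalities}\label{sec:other}

Exchanges also give the star and cycle facets of~\cite{CJN21}. In both proofs below we apply Lemma~\ref{lem:criterion}, and $c$ denotes a vector with $c(\delta)=0$ for all tight multicuts~$\delta$. We begin with the inequalities whose coefficients are all~$1$.

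\begin{thm}[{\cite[Theorems~5.1, 5.3, and~7.1]{CJN21}}]
	The inequality $x(E)\geq b$ defines a shared facet of $\Mcut(G,S)$ in each of the following cases:
	\begin{enumerate}[(i)]
		\item $G=K_{1,n}$ with $n\geq2$, $S$ consists of all pairs of leaves, and $b=n-1$;
		\item $G=K_{1,n}$ with $n\geq3$ odd, $S$ consists of the pairs of leaves that are consecutive in a fixed cyclic order, and $b=\frac{n+1}{2}$;
		\item $G$ is the cycle $C_n$ with $n\geq5$ odd, $S$ consists of all pairs of non-adjacent nodes, and $b=\frac{n+1}{2}$.
	\end{enumerate}
\end{thm}
\begin{proof}
	In case (i), the multicuts are the sets that omit at most one edge. So the inequality is valid and each $E\setminus\{e\}$ is tight. This gives $c_e=c(E)$ for all $e$.

	In cases (ii) and (iii), number the edges cyclically by $\Z_n$. The multicuts are the sets that meet $\{i,i+1\}$ for all $i$. They satisfy $2|\delta|\geq n$, so the inequality is valid. Each $\delta_i=\{i,i+2,\dots,i+n-1\}$ is tight, and replacing $i$ by $i+1$ turns $\delta_i$ into $\delta_{i+2}$. This gives $c_i=c_{i+1}$ for all $i$.

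	In every case $c$ is constant and vanishes on a non-empty set, so $c=0$.
\end{proof}

Now let $S$ consist of the antipodal node pairs of $C_{2N}$, and number the edges cyclically by $\Z_{2N}$. Partition the edges into non-empty arcs $A_j$, $j\in\Z_{2n}$, in cyclic order and such that $A_{j+n}=A_j+N$ for all $j$.

\begin{thm}[{\cite[Theorems~7.3 and~7.4]{CJN21}}]
	If $n\geq5$ is odd, then
	\[
		\sum_{j\text{ even}}x(A_j)+2\sum_{j\text{ odd}}x(A_j)\geq3
	\]
	defines a shared facet of $\Mcut(C_{2N},S)$.
\end{thm}
\begin{proof}
	A set is a multicut if and only if it meets every arc of $N$ edges. So every multicut has at least three edges, except for the sets $\{i,i+N\}$. These are tight because $n$ is odd. Hence the inequality is valid.

	Fix an even $j$ and edges $e\in A_j$ and $f\in A_{j+n+1}$, and let $g\in A_{j+2}\cup A_{j+4}$. Going around the cycle from $e$ to $g$ to $f$ and back to $e$, the arc index grows by $2,n-1,n-1$ or by $4,n-3,n-1$. Each increment is less than $n$, so each of the three steps advances by fewer than $N$ edges. Thus $\{e,g,f\}$ is a multicut, and it is tight as its edges lie in even arcs.

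	Varying $g$ shows that $c$ is constant on $A_{j+2}\cup A_{j+4}$. Varying $j$ shows that it equals one constant $\lambda$ on all even arcs, and $3\lambda=c(\{e,g,f\})=0$. Finally, $c_i+c_{i+N}=0$ shows that $c$ vanishes on the odd arcs too.
\end{proof}

Shifting the numbering of the arcs by one gives the inequality with the coefficients $1$ and $2$ interchanged.

\section{Conclusion and Open Problems}

The $(n,k)$-tree inequalities are counterparts of Padberg's clique inequalities, and a single exchange shows that they define shared facets. Exchanges also replace the induction and the circulant determinant used in~\cite{CJN21} for stars and cycles.

These arguments certify individual facets and do not address the complete descriptions conjectured in~\cite{CJN21}. It would be interesting to know whether separation heuristics for the Boolean quadric polytope can be carried over to multicuts on trees through the change of variables in Section~\ref{sec:tree}.

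\end{document}
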